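# The Exact Learning Curve of Infinite-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In infinite-label learning, a tagger is trained on $M$ data points and $L$ labels and is then applied to new labels, known only through their semantic codes. How well can it possibly do on a given new label? We answer this question exactly for the bilinear model with a Gaussian ground truth, randomly flipped annotations, and incoherent data and codes, when $M$ and $L$ grow in proportion to the data dimension $d$ and the code dimension $n$. One scalar equation gives the error as a function of the new code. No learner does better, and an efficient iteration attains it. For Gaussian data and codes there is a sharp transition at $L=n$. Below it the error has a positive floor. Above it, without noise and for large $M/d$, the optimal error is about $0.442\,nd/\big(M\sqrt{L(L-n)}\big)$. The proof uses no randomness in the training data or in the codes.

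## 1 Introduction

A zero-shot learner must recognize concepts for which it has a description and no examples. The need is acute in tagging, where the vocabulary keeps growing and only a small part of it can be annotated. Zhang, Acharyya, Liu and Gong [1] formalized this task as *infinite-label learning*. For the decision function $\operatorname{sgn}\langle Vx,\lambda\rangle$, they gave a generalization bound of order $\sqrt{d/M+n/L}$, up to logarithms.

They also raised two questions that such a bound cannot settle. Which unseen labels can a trained model handle? And how many labels must be annotated before unseen labels are handled about as well as seen ones? A distribution-free analysis treats all labels alike, and it must pay a term of order $n/L$ however large $M$ is: with a single repeated data point, the task is to learn a halfspace from $L$ examples. Yet in the synthetic experiment of [1], with a Gaussian $V$ and random flips, ten seen labels served for thousands of unseen ones.

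We answer both questions for that model of $V$ and of the noise, in high dimensions. The $ML$ binary annotations turn out to be worth exactly as much as real-valued observations of the scores $\langle Vx_m,\lambda_l\rangle$ in Gaussian noise of a computable variance $1/\tau$. This yields the optimal error label by label, together with an algorithm that attains it.

The main difficulty is the lower bound. The training set forms a Kronecker product, which has neither independent rows nor rotational invariance, and label noise makes the posterior non-log-concave. We reveal side information until the posterior factorizes, and then show that the algorithm remains optimal as this information is withdrawn.

Section 2 reviews related work, and Section 3 gives the problem and the algorithm. Section 4 proves the main theorem, Section 5 applies it to the two questions, and Section 6 concludes. One combinatorial lemma is proved in the supplementary material.

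## 2 Related work

Learning from all pairs of two samples has a distribution-free theory [2, 3], which extends [1] to general classes. Bilinear models with side information also appear in pairwise kernel methods [4] and in inductive matrix completion [5]. These works do not give exact optimal errors.

Exact errors are known for one halfspace with independent Gaussian examples [6, 7], and for a bounded number of hidden directions [8]. Here the number of directions, $n$, may be comparable to $d$ or larger. Our scalar equation is the one that Kabashima [9] derived heuristically for rotationally invariant designs. Maillard et al. [10] proved it for a Gaussian matrix times an independent matrix. The design in infinite-label learning is of neither kind.

Our algorithm is expectation propagation [11, 12], in the form known as generalized vector approximate message passing [13, 14]. Such iterations have been analyzed on structured matrices by diagram expansions [15, 16, 17], and Lemma 1 adapts that method, using the tree basis of [18]. The universality class of [15] requires off-diagonal entries of size $N^{-1/2+o(1)}$ in an $N\times N$ Gram matrix. Ours can be $N^{-1/4}$ or larger. More importantly, those analyses concern iterations and convex estimators, whereas we need a bound on every learner.

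For that bound we use stochastic localization [19], along a path that ends at a product measure as in [20]. Localization was combined with message passing, for sampling, in [21]. The freeness in our Step 3 was postulated for expectation propagation in [22]. To our knowledge, the backward comparison in Step 4 and the resulting learning curve are new.

## 3 Infinite-label learning in high dimensions

### 3.1 Problem statement

The data $x_1,\dots,x_M\in\mathbb R^d$ are the rows of $X$, and the seen codes $\lambda_1,\dots,\lambda_L\in\mathbb R^n$ are the rows of $\Lambda$. The hidden matrix $V\in\mathbb R^{n\times d}$ has independent standard normal entries. The annotations are

$$y_{ml}=\sigma_{ml}\operatorname{sgn}\langle Vx_m,\lambda_l\rangle ,$$

where the signs $\sigma_{ml}$ are independent and equal $-1$ with probability $\eta\in[0,1/2)$.

A learner knows $X$, $\Lambda$ and the model. It maps $y$ to an arbitrary function $h(x,\lambda)\in\{\pm1\}$. Its error on the label $\lambda$ is

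$$\operatorname{err}(h,\lambda)=\mathbb P\big(h(x,\lambda)\ne\operatorname{sgn}\langle Vx,\lambda\rangle\big),$$

with probability over $V$, the flips, and an independent test point $x$. The risk of [1], averaged over $V$ and the flips, is $\eta+(1-2\eta)\mathbb E_\lambda\operatorname{err}(h,\lambda)$.

We let $d,n\to\infty$ with $M/d\to\alpha$ and $L/n\to\beta$, both in $(0,\infty)$. The ratio $n/d$ is unrestricted.

### 3.2 The structure of the training set

Put $N=ML$, $\Psi=X\otimes\Lambda$ and $\theta=\operatorname{vec}V$. The score vector $z=\Psi\theta$ is Gaussian with covariance $K=XX^\top\otimes\Lambda\Lambda^\top$.

Write $\mu(p)=\int p\,d\mu$. Call a sequence of positive semidefinite matrices $K$ **flat with spectrum $\mu$** if their norms are bounded, $\mu$ is a probability measure of mean one, and

$$\max_{i,j}\big|p(K)_{ij}-\mu(p)\delta_{ij}\big|\to0\quad\text{for every polynomial }p .$$

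No rate is required. A Kronecker product of flat sequences is flat, since $(A\otimes B)^k=A^k\otimes B^k$. Its spectrum is the law of a product of independent draws from the two spectra.

### 3.3 Two views of a score and an algorithm

The first view uses a single annotation. For $c\in(0,1]$, let $\omega\sim\mathcal N(0,1-c)$, $z\mid\omega\sim\mathcal N(\omega,c)$ and $y=\sigma\operatorname{sgn}z$. Put $P(u)=\eta+(1-2\eta)\Phi(u)$, where $\Phi$ is the normal distribution function. Given $(\omega,y)$, the score has mean and variance

$$f_c(\omega,y)=\omega+y\sqrt c\,(\log P)'(y\omega/\sqrt c),\qquad v_c(\omega,y)=c+c\,(\log P)''(y\omega/\sqrt c).$$

The function $v_c$ is bounded. Define

$$j(u)=\frac{P'(u)^2}{P(u)P(-u)},\qquad J(c)=\mathbb E\,j(\omega/\sqrt c).$$

Then $\mathbb Ev_c=c(1-J(c))$. The annotation therefore raises the precision by

$$\psi(c)=\frac1{\mathbb Ev_c}-\frac1c=\frac{J(c)}{c(1-J(c))}.$$

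The second view uses all the other scores, as if they were observed in Gaussian noise of precision $\tau$. With $\mu$ the spectrum of $K$, this leaves a variance $c(\tau)$ given by

$$\Sigma_\tau(\kappa)=\frac{\kappa}{1+\tau\kappa},\qquad m(\tau)=\mu(\Sigma_\tau),\qquad \frac1{c(\tau)}=\frac1{m(\tau)}-\tau .$$

The algorithm alternates between the views. Set $\tau_0=0$, $c_k=c(\tau_k)$, $m_k=m(\tau_k)$ and $\tau_{k+1}=\psi(c_k)$. Starting from $\omega^0=0\in\mathbb R^N$, compute for $k\ge1$

$$r^k=\omega^{k-1}+\frac{f_{c_{k-1}}(\omega^{k-1},y)-\omega^{k-1}}{J(c_{k-1})},\qquad \hat z^k=\tau_k\Sigma_{\tau_k}(K)r^k,\qquad \omega^k=\frac{\hat z^k-\tau_km_kr^k}{1-\tau_km_k},\tag{1}$$

where $f$ acts coordinatewise. The output is $h_k(x,\lambda)=\operatorname{sgn}\langle\hat V_kx,\lambda\rangle$, with

$$\operatorname{vec}\hat V_k=\hat\theta^k=\tau_kG_{\tau_k}\Psi^\top r^k,\qquad G_\tau=(I+\tau X^\top X\otimes\Lambda^\top\Lambda)^{-1}.$$

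After singular value decompositions of $X$ and $\Lambda$, one iteration costs $O(ML(M+L))$ operations.

## 4 An exact analysis

We make one assumption on the training set and one on the test phase.

**Assumption I: $XX^\top$ and $\Lambda\Lambda^\top$ are flat.** We treat $X$ and $\Lambda$ as deterministic. The assumption holds for unit-norm tight frames whose pairwise inner products tend to zero uniformly.

It also holds with high probability for independent $\mathcal N(0,S/d)$ rows, where $S$ has trace $d$, bounded norm and a limiting spectrum. Indeed, on the event $\|X\|\le C$, each entry of $(XX^\top)^k$ is an $O(d^{-1/2})$-Lipschitz function of standard normals, so it concentrates. The off-diagonal entries are symmetric, the diagonal ones are exchangeable, and the normalized trace converges by the Marchenko–Pastur theorem.

**Assumption II: the test distributions are spread out.** For a constant $C$, the test point is $\mathcal N(0,S/d)$ with $\operatorname{Tr}S=d$ and $S\preceq CI$. The test label is an independent unit vector with $\mathbb E\lambda\lambda^\top\preceq(C/n)I$. Its law is otherwise arbitrary. It may differ from that of the seen codes, and it may be uniform on their directions.

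**Theorem 1.** *Under Assumptions I and II, the equation*

$$\tau=\psi(c(\tau))\tag{2}$$

*has a unique positive solution. For this $\tau$, define*

$$s(\lambda)=\frac1d\operatorname{Tr}\big[(S\otimes\lambda\lambda^\top)G_\tau\big],\qquad e^\star(\lambda)=\frac1\pi\arcsin\sqrt{s(\lambda)} .$$

*(a) Every sequence of learners, of any computational cost, satisfies*

$$\mathbb E_\lambda\big(e^\star(\lambda)-\operatorname{err}(h,\lambda)\big)_+\to0 .$$

*(b) The algorithm satisfies*

$$\lim_{k\to\infty}\ \limsup_{d,n\to\infty}\ \mathbb E_\lambda\big|\operatorname{err}(h_k,\lambda)-e^\star(\lambda)\big|=0 .$$

Thus $e^\star(\lambda)$ is the optimal error on all but a vanishing fraction of the labels. One classifier attains it for every admissible test distribution. Since a maximum is at least an average, $\mathbb E_\lambda e^\star(\lambda)$ also bounds the worst-case error over $V$ from below.

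The proof needs a description of iterations such as (1) in the limit. For a random $u\in\mathbb R^N$, write $\|u\|_N^2=\mathbb E|u|^2/N$. Fix finitely many independent standard Gaussian vectors in $\mathbb R^N$, called *inputs*.

**Lemma 1.** *Let $K$ be flat with spectrum $\mu$. There is a Hilbert space $\mathcal G=\mathcal G_0\oplus\mathcal G_{\rm in}$ of centered jointly Gaussian variables, with an orthonormal basis of $\mathcal G_{\rm in}$ indexed by the inputs, such that the following holds.*

*Let $\mathcal H$ be the space of odd square-integrable functions of $\mathcal G$, and let $\mathcal U=\mathcal H\ominus\mathcal G_0$. Each $U\in\mathcal H$ has a **realization**: a sequence of random vectors $u\in\mathbb R^N$, linear in $U$ and determined up to $o(1)$ in $\|\cdot\|_N$. The inputs realize the basis of $\mathcal G_{\rm in}$. Moreover:*

1. *At a uniformly random coordinate, realizations of $U_1,\dots,U_k$ converge jointly to $(U_1,\dots,U_k)$, in law and in second moments. If $F$ is odd, grows at most linearly, and is almost surely continuous at $(U_1,\dots,U_k)$, then applying $F$ coordinatewise realizes $F(U_1,\dots,U_k)$.*
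2. *There is a bounded self-adjoint operator on $\mathcal H$, also written $K$, such that $p(K)u$ realizes $p(K)U$ for continuous $p$. For $U,U'\in\mathcal U$ we have $\langle p(K)U,U'\rangle=\mu(p)\langle U,U'\rangle$. In particular, $p(K)U\in\mathcal G_0$ if $\mu(p)=0$.*
3. *If $u,u'$ realize $U,U'\in\mathcal U$, then $\mathbb E\,u^\top Fu'=\langle U,U'\rangle\operatorname{Tr}F+o(N)$ for every deterministic sequence of matrices $F$ of bounded norm.*

We also use two standard identities [19, 23]. Let $w$ be a random vector with finite fourth moments, and let $Y_t=tw+W_t$ for an independent Brownian motion $W$. Let $\Gamma_t$ be the covariance of $w$ given $Y_t$ and other data $\mathcal F$ independent of $W$. Then

$$\frac{d}{dt}\mathbb E\operatorname{Tr}\Gamma_t=-\mathbb E\operatorname{Tr}\Gamma_t^2,\qquad \frac d{dt}I(w;Y_t\mid\mathcal F)=\frac12\mathbb E\operatorname{Tr}\Gamma_t.\tag{3}$$

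**Proof of Theorem 1.** Steps 1–4 concern a more general *split model*, in which part of the score vector is known:

$$z=z_0+z_1,\qquad z_i=q_i(K)^{1/2}\xi_i,\qquad y=\sigma\operatorname{sgn}z .$$

Here $\xi_0,\xi_1$ are inputs, and $q_0,q_1\ge0$ are continuous with $\mu(q_0+q_1)=1$ and $\mu(q_1)>0$. The data are $(z_0,y)$. We generate $\sigma$ as an even function of a third input $\xi_\sigma$, and keep a fourth input $\zeta$ in reserve.

In this model we put $\Sigma_\tau=q_1/(1+\tau q_1)$. In (1) we start from $\omega^0=z_0$ and use $\hat z^k=z_0+\tau_k\Sigma_{\tau_k}(K)(r^k-z_0)$. The original model is $q_0=0$, $q_1(\kappa)=\kappa$. We write $p$ for $p(K)$, and use the same letter for an element of $\mathcal H$ and its realization.

**Step 1: the scalar recursion.** With $\varphi=\Phi'$, we have $P(u)P(-u)=\eta(1-\eta)+(1-2\eta)^2\Phi(u)\Phi(-u)$ and

$$\frac{\Phi(u)\Phi(-u)}{\varphi(u)^2}=\int_0^\infty\!\!\int_0^\infty\cosh(u(s-t))\,e^{-(s^2+t^2)/2}\,ds\,dt .$$

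So $j$ decreases in $|u|$. Hence $J$ increases in $c$, with $J(0+)=0$ and $J\le j(0)\le2/\pi$.

Let $\rho=1/c$. In the scalar model, $\omega$ is a Gaussian observation of $z$ with precision $\rho-1$. By (3) and direct differentiation,

$$a:=\frac{d\psi}{d\rho}=\frac{\mathbb Ev_c^2}{(\mathbb Ev_c)^2}-1\ge0,\qquad b:=\frac{d\rho}{d\tau}=\frac{\mu(\Sigma_\tau^2)}{m^2}-1\ge0.\tag{4}$$

Since $\psi/\rho=J/(1-J)$ decreases in $\rho$, we get $a\le\psi/\rho$. Since $\tau\mu(\Sigma_\tau^2)<m$, we get $b<\rho/\tau$.

It follows that $\psi(c(\tau))$ is nondecreasing, while

$$\frac{\psi(c(\tau))}\tau=\frac{J}{(1-J)\,\tau c(\tau)}$$

is strictly decreasing. This ratio is infinite at $0$. It vanishes at infinity, because either $c(\tau)\to0$ or $\tau c(\tau)\to\infty$, and $\tau c(\tau)$ increases. So (2) has a unique solution, which depends continuously on $q_1$. Moreover $\tau_k\uparrow\tau$, and at the solution

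$$ab<1,\qquad \mathbb Ev_c=m,\qquad J(c)=\tau m.\tag{5}$$

**Step 2: the iterates.** By Lemma 1 we may run (1) in $\mathcal H$. Let $\mathcal N=\mathcal H\ominus\mathcal G\subset\mathcal U$. We use the following observation.

(O) Let $\omega\in\mathcal G$ be orthogonal to $\xi_\sigma$. If an element of $\mathcal H$ is a function of $(z,\omega,\sigma)$ and is orthogonal to $z$ and $\omega$, then it lies in $\mathcal N$. Indeed, it is even in $\xi_\sigma$, and it is independent of the part of $\mathcal G$ orthogonal to $z,\omega,\xi_\sigma$.

Put $\nu^k=r^k-z$ and $e^k=z-\hat z^k$. Rearranging (1), with $f^k=f_{c_k}(\omega^k,y)$, gives

$$J(c_k)\,\nu^{k+1}=(f^k-z)+(1-J(c_k))(z-\omega^k),\tag{6}$$

$$e^k=(1-\tau_k\Sigma_{\tau_k})z_1-\tau_k\Sigma_{\tau_k}\nu^k,\qquad (1-\tau_km_k)(z-\omega^k)=e^k+\tau_km_k\nu^k.\tag{7}$$

We prove two statements by induction, for all $i\le k$.

- (A$_k$) $\omega^k\in\mathcal G$ is orthogonal to $\xi_\sigma$ and $\zeta$, with $\langle z-\omega^k,\omega^i\rangle=0$ and $\langle z-\omega^k,z\rangle=c_k$.
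- (B$_k$) For $i\ge1$, we have $\nu^i\in\mathcal N$ and $\langle\nu^i,\nu^k\rangle=1/\tau_k$.

Both are clear for $k=0$. Given (A$_k$), we have $f^k=\mathbb E[z\mid y,\omega^0,\dots,\omega^k]$, with mean squared error $c_k(1-J(c_k))$. So (6) is orthogonal to $\omega^k$ and to $z$, and (O) gives $\nu^{k+1}\in\mathcal N$. For $i\le k+1$, the variable $r^i$ is a function of $y,\omega^0,\dots,\omega^k$. Pairing (6) with $\nu^i=r^i-z$ therefore gives $c_k(1-J(c_k))$, which proves (B$_{k+1}$).

Now assume (B$_k$) with $k\ge1$. In (7), the coefficient of $\nu^k$ in $z-\omega^k$ is a multiple of $\Sigma_{\tau_k}-m_k$. By Lemma 1(2), $\omega^k$ lies in $\mathcal G$ and is orthogonal to $\xi_\sigma$ and $\zeta$. Since $(1-\tau\Sigma_\tau)q_1=\Sigma_\tau$, the same lemma shows that $e^k$ is orthogonal to all $pz_0$ and all $pr^i$ with $i\le k$. Hence it is orthogonal to every $\omega^i$. Also $\langle e^k,z\rangle=m_k$. Together with (7), this proves (A$_k$).

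It follows that $\|\nu^k-\nu^i\|^2=1/\tau_i-1/\tau_k$, so the iterates converge in $\mathcal H$. Drop the index for their limits, and put $\Sigma=\Sigma_\tau$ and $v=v_c(\omega,y)$. By (5)–(7), the error $e=z-\hat z$ has two expressions:

$$e=z-f_c(\omega,y)=(1-\tau\Sigma)z_1-\tau\Sigma\nu .\tag{8}$$

Consequently, for every continuous $p$,

$$\mathbb E[e\mid\omega,y]=0,\quad \mathbb E[e^2\mid\omega,y]=v,\quad pe\perp\omega,\hat z,\quad \langle e,pe\rangle=\mu(p\Sigma).\tag{9}$$

Letting $k$ grow slowly with $N$ realizes $\omega$ and $\hat z$ by functions of the data.

**Step 3: a candidate for the posterior covariance.** Consider two types of operators on $\mathcal H$, called *letters*. The first is multiplication by a bounded continuous even function $D(\omega,y)$, realized by a diagonal matrix. The second is a continuous function $p$ of $K$. A letter is *centered* if $\mathbb ED=0$ or $\mu(p)=0$, respectively. A *word* is a product of centered letters of alternating types. The words and the identity span an algebra. On it, $\operatorname{tr}W=\langle\zeta,W\zeta\rangle$ is the limit of the expected normalized matrix traces.

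Define

$$\mathcal G'=\{g\in\mathcal G:g\perp z,\omega,\xi_\sigma\},\qquad \mathcal N'=\{u\in\mathcal N:u\perp\nu\}.$$

The space $\mathcal G'$ is independent of $(z,\omega,y)$. For $u\in\mathcal N$, (8) gives $\langle u,e\rangle=-\tau m\langle u,\nu\rangle$. So both spaces are orthogonal to $e$. For centered letters we claim that

$$D\mathcal G'\subset\mathcal N',\qquad p\,\mathcal N'\subset\mathcal G'\cap\mathcal G_0,\qquad De-\frac{\mathbb E[Dv]}m e\in\mathcal N',\qquad pe-\frac{\mu(p\Sigma)}m e\in\mathcal G'.\tag{10}$$

The first inclusion follows from independence, and the second from Lemma 1(2). By (9), the last two elements are orthogonal to $\omega$, $\hat z$ and $e$, and hence to $z$. The third therefore lies in $\mathcal N$ by (O), and in $\mathcal N'$ because it is orthogonal to $e$. The fourth lies in $\mathcal G$ because its coefficient of $\nu$ has $\mu$-mean zero, and it is orthogonal to $\xi_\sigma$ by Lemma 1(2).

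We have $\zeta\in\mathcal G'$, and $p\zeta\in\mathcal G'\cap\mathcal G_0$ for centered $p$. So (10) gives $\operatorname{tr}W=0$ for every word: the two types are *free*. In particular, words with different patterns of types are orthogonal under $\operatorname{tr}$. For equal patterns, the inner product is the product of the inner products of the letters.

Let $B=v/m-1$ and $Q=\Sigma/m-1$. These letters are centered, with $\operatorname{tr}B^2=a$ and $\operatorname{tr}Q^2=b$. Define

$$R_k=\Sigma+\frac1m\sum_{i=0}^k\Sigma\,B(QB)^i\,\Sigma .$$

This is $m$ times the sum of the identity and all words in $B,Q$ with at most $k+1$ letters $B$.

We show that $R_k$ converges in operator norm on the cyclic subspace of $\zeta$, by Haagerup's argument [24]. For a word $w_1\cdots w_\ell$, let $\Pi_i$ project onto the closed span of the vectors $W\zeta$ with $W$ a word beginning with the type of $w_i$. Freeness gives

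$$\Pi_i\Pi_{i+1}=0,\qquad(1-\Pi_i)w_i(1-\Pi_i)=0,\qquad\|w_i(1-\Pi_i)\|=(\operatorname{tr}w_i^2)^{1/2}.$$

Write $w_i=w_i(1-\Pi_i)+w_i\Pi_i$, and group the terms by the first index at which the second summand is chosen. To the right of that index, use $\Pi_iw_{i+1}=\Pi_i(1-\Pi_{i+1})w_{i+1}\Pi_{i+1}$ repeatedly. In each of the $\ell+1$ groups, every letter but at most one then contributes only $(\operatorname{tr}w_i^2)^{1/2}$ to the norm. Hence $\|B(QB)^i\|=O\big(i\,(ab)^{(i-1)/2}\big)$ for $i\ge1$. By (5), $R_k$ converges to some $R$, and $\|R_k\|\le C_0$ for a constant $C_0$.

Apply (10) letter by letter to a word $W$. It shows that $\langle e,We\rangle$ equals $m$ times the product of $\mathbb E[DB]$ or $\mu(pQ)$ over the letters of $W$. By freeness, $\operatorname{tr}(RW)$ has the same value. Therefore

$$\langle e,We\rangle=\operatorname{tr}(RW)\quad\text{on the whole algebra.}\tag{11}$$

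Finally, let $A$ be a function of $K$ and put $\gamma=\mu(A\Sigma^2)/m^2$. For $U_i=B(QB)^i$ and any $p$, comparing patterns gives $\operatorname{tr}(pU_i)=0$ and $\operatorname{tr}(pU_i\,pU_l)=\delta_{il}\,\mu(p)^2a(ab)^i$. Summing these,

$$\operatorname{tr}(ARAR)=\mu(A^2\Sigma^2)+\frac{m^2\gamma^2a}{1-ab}.\tag{12}$$

**Step 4: $\hat z$ is the posterior mean.** Suppose that $q_1\ge\varepsilon>0$. We claim that

$$\big\|\mathbb E[z\mid z_0,y]-\hat z\big\|_N\to0.\tag{13}$$

Let $A=2/\varepsilon-1/q_1$, so that $1/\varepsilon\le A\le2/\varepsilon$. For $t\in[0,1]$, reveal $Y_t=tA^{1/2}z+W_t$ in addition to the data. Given $(z_0,Y_t)$, the vector $z$ is Gaussian with covariance $(1/q_1+tA)^{-1}$. This is again a split model, whose known part is the conditional mean. So Steps 1–3 apply at each $t$, with

$$\Sigma_t=(1/q_1+tA+\tau_t)^{-1}.$$

By (5) and the implicit function theorem, $\tau_t$ is continuously differentiable. By compactness, one constant $C_0$ serves for all $t$.

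Let $\Gamma_t$ be the true posterior covariance of $z$. We compare

$$E_N(t)=\frac1N\mathbb E\operatorname{Tr}(A\Gamma_t)\qquad\text{and}\qquad E(t)=\mu(A\Sigma_t).$$

Let $\delta_t$ be the true posterior mean minus $\hat z_t$. By (9) and Pythagoras,

$$\Delta(t):=\limsup_N\big(E(t)-E_N(t)\big)=\limsup_N\frac1N\mathbb E\,\delta_t^\top A\delta_t\ge0 .$$

At $t=1$ the covariance of the unknown part is $(\varepsilon/2)I$. Then $\omega$ equals the known part by (7), the posterior factorizes, and $f_c(\omega,y)$ is its mean. Thus $\Delta(1)=0$.

Differentiating $\rho=1/m-\tau$ and (2) in $t$ gives $\dot\rho=\gamma+b\dot\tau$ and $\dot\tau=a\dot\rho$. So $\dot\tau=a\gamma/(1-ab)$, and by (12),

$$-E'(t)=\mu(A^2\Sigma^2)+m^2\gamma\dot\tau=\operatorname{tr}(ARAR).\tag{14}$$

For the true posterior, (3) gives $-E_N'(t)=N^{-1}\mathbb E\operatorname{Tr}(A\Gamma_tA\Gamma_t)$. Let $\tilde R$ be the matrix realizing $R_k$, with its eigenvalues clipped to $[-C_0,C_0]$. It is a function of the data. Expand $\|A^{1/2}(\Gamma_t-\tilde R)A^{1/2}\|_F^2\ge0$ and use $\mathbb E[ee^\top\mid\text{data}]=\Gamma_t+\delta_t\delta_t^\top$. This yields

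$$-E_N'(t)\ge\frac2N\mathbb E\,e^\top A\tilde RAe-\frac1N\mathbb E\operatorname{Tr}(A\tilde RA\tilde R)-\frac{4C_0}{\varepsilon N}\mathbb E\,\delta_t^\top A\delta_t .$$

For fixed $k$, the unclipped matrix has norm bounded in $N$, so clipping is a uniform limit of polynomials. In the limit clipping does nothing, since $\|R_k\|\le C_0$. By (11), the first two terms therefore tend to $2\operatorname{tr}(RAR_kA)-\operatorname{tr}(AR_kAR_k)$. Letting $k\to\infty$ and using (14),

$$\limsup_N\big(E_N'(t)-E'(t)\big)\le\frac{4C_0}\varepsilon\Delta(t).$$

The quantity $E_N'-E'$ is bounded above uniformly, so Fatou's lemma gives

$$\Delta(t)\le\frac{4C_0}\varepsilon\int_t^1\Delta(t')\,dt' .$$

Since $\Delta$ is bounded, Grönwall's inequality gives $\Delta\equiv0$. This proves (13).

**Step 5: the estimate along one label.** Return to the original model, and write $G=G_{\tau_k}$. Then

$$\theta-\hat\theta^k=G\theta-\tau_kG\Psi^\top\nu^k .$$

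The vector $\theta$ is a bounded linear image of $\xi_1$ plus a Gaussian vector independent of the inputs. Apply Lemma 1(3) and (B$_k$). For bounded deterministic $F$, we obtain

$$\mathbb E(\theta-\hat\theta^k)^\top F(\theta-\hat\theta^k)=\operatorname{Tr}FG+o(N),\qquad \mathbb E\,\hat\theta^{k\top}F\hat\theta^k=\operatorname{Tr}F(I-G)+o(N).\tag{15}$$

For $u\in\mathbb R^{nd}$, put $u_\lambda=d^{-1/2}(S^{1/2}\otimes\lambda^\top)u$. Then $\langle Vx,\lambda\rangle=\langle\theta_\lambda,g\rangle$ with $g\sim\mathcal N(0,I_d)$, and Assumption II gives

$$\mathbb E_\lambda|u_\lambda|^2\le C^2|u|^2/(nd).\tag{16}$$

Let $s_k$ be $s$ with $\tau_k$ in place of $\tau$. Write $\approx$ when a difference tends to zero in probability, including the draw of $\lambda$. We claim that

$$|\theta_\lambda|^2\approx1,\qquad|\theta_\lambda-\hat\theta^k_\lambda|^2\approx s_k(\lambda),\qquad|\hat\theta^k_\lambda|^2\approx1-s_k(\lambda).\tag{17}$$

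The first relation is the law of large numbers. For the others, take $F=S\otimes n\,\mathbb E_\lambda[\chi(\lambda)\lambda\lambda^\top]$ in (15). Here $\chi(\lambda)$ is the sign of the expected difference between the two sides, given $\lambda$. This shows that the expected difference tends to zero in $L^1$.

It remains to show concentration. By Lemma 1(1), replacing the coordinatewise maps, including $y=\sigma\operatorname{sgn}z$, with odd Lipschitz approximations changes $r^k$ by an arbitrarily small amount in $\|\cdot\|_N$. The lengths in (17) then become $O(d^{-1/2})$-Lipschitz functions of standard normals. Their variances vanish by the Gaussian Poincaré inequality. By (16), the replacement changes the lengths arbitrarily little in mean square. This proves (17).

Let $\hat\theta=\hat\theta^k$ with $k\to\infty$ slowly. It satisfies (17) with $s$ in place of $s_k$. By (15), its mean squared error per entry tends to $\bar s=1-\alpha\beta\,\tau m(\tau)$.

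**Step 6: removing the condition $q_1\ge\varepsilon$.** Now let $Y_t=t\theta+W_t$. Write $\operatorname{mmse}(\cdot)$ for the least mean squared error per entry of $\theta$, given the listed data. We claim that

$$\liminf\ \operatorname{mmse}(y,Y_{t_N})\ge\bar s\quad\text{whenever }t_N\to0.\tag{18}$$

Let $z^\varepsilon=\sqrt{1-\varepsilon}\,\Psi\theta+\sqrt\varepsilon\,w$, with $w$ an independent standard Gaussian vector, and let $y^\varepsilon=\sigma\operatorname{sgn}z^\varepsilon$. Given $Y_t$, this is a split model with

$$q_1(\kappa)=\varepsilon+\frac{(1-\varepsilon)\kappa}{1+t}.$$

By Gaussian regression, $\theta-\mathbb E[\theta\mid Y_t]$ equals $\sqrt{1-\varepsilon}\,(1+t)^{-1}\Psi^\top q_1^{-1}z_1$ plus a residual independent of $(Y_t,z^\varepsilon,\sigma)$. Hence (13) and (9) give

$$\operatorname{mmse}(y^\varepsilon,Y_t)\to\frac1{1+t}-\frac{\alpha\beta(1-\varepsilon)}{(1+t)^2}\,\mu\Big(\frac{\tau\kappa}{1+\tau q_1}\Big),$$

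where $\tau$ solves (2) for this $q_1$. This limit is continuous in $(t,\varepsilon)$ and equals $\bar s$ at $(0,0)$.

Each entry of $y^\varepsilon$ differs from that of $y$ with probability $O(\sqrt\varepsilon)$. So the conditional entropy satisfies $H(y\mid y^\varepsilon)\le N\,o_\varepsilon(1)$. By (3), for every $\delta>0$,

$$\int_0^\delta\big[\operatorname{mmse}(y^\varepsilon,Y_t)-\operatorname{mmse}(y^\varepsilon,y,Y_t)\big]dt=\frac{2I(y;Y_\delta\mid y^\varepsilon)}{nd}=o_\varepsilon(1).$$

For $t\ge t_N$ we have $\operatorname{mmse}(y,Y_{t_N})\ge\operatorname{mmse}(y^\varepsilon,y,Y_t)$. Average this over $t\in[t_N,\delta]$. Letting $N\to\infty$, then $\varepsilon\to0$, then $\delta\to0$ proves (18).

**Step 7: classification.** Let $\Gamma_t$ now be the covariance of $\theta$ given $(y,Y_t)$. By (3), $\int_0^\infty\mathbb E\operatorname{Tr}\Gamma_t^2\,dt\le nd$. Choose $t_N\le d^{-1/2}$ with $\mathbb E\operatorname{Tr}\Gamma_{t_N}^2\le nd\sqrt d$. Give $Y_{t_N}$ to the learner, which can only help, and let $\bar\theta$ be the resulting posterior mean.

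By (18) and Pythagoras, $\mathbb E|\bar\theta-\hat\theta|^2=o(nd)$. So (16) and (17) give

$$|\theta_\lambda-\bar\theta_\lambda|^2\approx s(\lambda),\qquad|\bar\theta_\lambda|^2\approx1-s(\lambda).$$

Let $\theta'$ be a second, conditionally independent posterior draw. The map $u\mapsto u_\lambda$ has squared norm at most $C/d$. With (16), this gives

$$\mathbb E\langle\theta_\lambda-\bar\theta_\lambda,\theta'_\lambda-\bar\theta_\lambda\rangle^2\le\frac Cd\cdot\frac{C^2}{nd}\,\mathbb E\operatorname{Tr}\Gamma_{t_N}^2\to0 .$$

Hence $|\theta_\lambda-\theta'_\lambda|^2\approx2s$, where $s=s(\lambda)$.

We finish with the projection argument of Diaconis and Freedman [25]. Let $\phi(u)$ be the characteristic function of $\langle\theta_\lambda-\bar\theta_\lambda,g\rangle$, given the data, $g$ and $\lambda$. Integrating over $g$,

$$\mathbb E\big|\phi(u)-e^{-u^2s/2}\big|^2=\mathbb E\Big[e^{-u^2|\theta_\lambda-\theta_\lambda'|^2/2}-2e^{-u^2(s+|\theta_\lambda-\bar\theta_\lambda|^2)/2}+e^{-u^2s}\Big]\to0 .$$

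Moreover $1\ge s\ge(1+\tau\|K\|)^{-1}$. So the posterior law of the test score approaches $\mathcal N(\langle\bar\theta_\lambda,g\rangle,s)$ in Kolmogorov distance, in probability. The smallest possible error on $\lambda$ is therefore

$$\approx\ \mathbb E\,\Phi\Big(-\frac{|\mathcal N(0,1-s)|}{\sqrt s}\Big)=\frac1\pi\arcsin\sqrt s .$$

This proves (a).

For (b), the conditional error of $h_k$ is the angle between $\theta_\lambda$ and $\hat\theta^k_\lambda$, divided by $\pi$. Fix $\delta>0$. On labels with $s_k\le1-\delta$, (17) shows that this angle is $\approx\arcsin\sqrt{s_k}$, and $s_k\to s$ uniformly as $k\to\infty$. On the remaining labels, apply (a) to both $h_k$ and $-h_k$. It places the error asymptotically in $[e^\star,1-e^\star]$, an interval of length $O(\sqrt\delta)$ for large $k$. Letting $\delta\to0$ proves (b). ∎

## 5 Case studies

We return to the two questions of [1]. Take the training and test data from $\mathcal N(0,I_d/d)$, and let $\alpha\to\infty$ after the limit in Theorem 1. Define

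$$C_\eta=\sqrt{2/\pi}\Big/\int_{\mathbb R} j(u)\,du .$$

The value $C_0\approx0.442$ is the classical constant for a single halfspace [6].

Let $\varrho$ be the mass that the limiting spectrum of $\Lambda^\top\Lambda$ puts on $(0,\infty)$. By (5), $J(c)=\tau m\le\varrho/(\alpha\beta)$, so $c\to0$. Then $J(c)\sim\sqrt c/(\pi C_\eta)$ and $\tau\sim J/c\to\infty$, which in turn gives $J\sim\varrho/(\alpha\beta)$. The eigenvalues of $X^\top X$ are $\alpha(1+o(1))$. Hence

$$s(\lambda)\sim\lambda^\top\Big(I+\frac{\alpha^2\beta}{\pi^2C_\eta^2\,\varrho}\,\Lambda^\top\Lambda\Big)^{-1}\lambda.\tag{19}$$

### 5.1 Which unseen labels can be handled

If the eigenvalues of $\Lambda^\top\Lambda$ stay away from zero, (19) gives

$$e^\star(\lambda)\sim\frac{C_\eta}{\alpha\sqrt\beta}\,\sqrt{\lambda^\top(\Lambda^\top\Lambda)^{-1}\lambda}.$$

The difficulty of a new label is thus governed by its *leverage* with respect to the seen codes. This can be computed before any annotation is collected.

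### 5.2 How many labels must be seen

Take Gaussian codes $\mathcal N(0,I_n/n)$, so that $\varrho=\min(1,\beta)$. Let $\kappa$ follow the Marchenko–Pastur law of $\Lambda^\top\Lambda$, and let $t$ be the coefficient of $\Lambda^\top\Lambda$ in (19). A fresh label has $s\sim\mathbb E(1+t\kappa)^{-1}$. By flatness, a seen label has $s\sim\beta^{-1}\mathbb E[\kappa/(1+t\kappa)]\sim\varrho/(\beta t)$.

For $\beta<1$, the law has an atom of mass $1-\beta$ at zero. For $\beta=1$, it satisfies $\mathbb E(1+t\kappa)^{-1}\sim t^{-1/2}$. For $\beta>1$, it satisfies $\mathbb E\kappa^{-1}=1/(\beta-1)$. These facts give Table 1.

**Table 1.** Optimal error on new data points, to leading order as $M/d\to\infty$.

| Seen labels | Error on a seen label | Error on an unseen label |
|---|---|---|
| $\beta<1$ | $C_\eta\,d/M$ | $\pi^{-1}\arcsin\sqrt{1-L/n}$ |
| $\beta=1$ | $C_\eta\,d/M$ | $\sqrt{C_\eta\,d/(\pi M)}$ |
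| $\beta>1$ | $C_\eta\,nd/(ML)$ | $C_\eta\,nd\big/\big(M\sqrt{L(L-n)}\big)$ |

Once $L/n$ exceeds one, additional data alone drive the error on unseen labels to zero at rate $1/M$. The price of never annotating a label is the factor $\sqrt{L/(L-n)}$, at every noise level. With $L=2n$ it is $\sqrt2$.

## 6 Conclusion

We have determined the optimal error of bilinear infinite-label learning as a function of the unseen code, and shown that an efficient algorithm attains it. Steps 1–4 use only the flatness of $K$, so they also apply to noisy sign observations of other Gaussian vectors.

Several questions remain. The theorem is asymptotic, gives no rate of convergence, and allows a vanishing fraction of exceptional labels. Flatness excludes near-synonyms among the seen codes, for which one scalar $\tau$ should no longer suffice. A low-rank ground truth would also have a different learning curve.

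## Supplementary material: proof of Lemma 1

### A. Graph sums

Let $\mathsf G$ be a connected multigraph with an $N\times N$ matrix $A_e$ on each edge. Its *graph sum* is

$$t(\mathsf G)=\sum_{\iota:V(\mathsf G)\to[N]}\ \prod_{e=uv}(A_e)_{\iota(u)\iota(v)}.$$

Call $\mathsf G$ *even* if all its degrees are even. Every cut then has even size. We use two known results.

- **Mingo–Speicher [26].** If $\mathsf G$ has no bridge, then $|t(\mathsf G)|\le N\prod_e\|A_e\|$.
- **Tutte and Nash-Williams [27].** A multigraph has two edge-disjoint spanning trees if every partition of its vertices into $k$ parts is crossed by at least $2(k-1)$ edges.

The next lemma is a version, for even graphs, of the weak cactus property of [17].

**Lemma 2.** *Let $\mathsf G$ be connected and even, with a polynomial in $K$ on each edge. Suppose that two vertices $u\ne v$ are joined by three edge-disjoint paths. Then the graph sum restricted by $\iota(u)\ne\iota(v)$, and by any further such inequalities, is $o(N)$.*

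*Proof.* Call a polynomial $p$ centered if $\mu(p)=0$. All entries of $p(K)$ are then $o(1)$. We first show that $t(\mathsf G)=o(N)$ when all polynomials are centered and all degrees are at least four.

A loop may be replaced by its diagonal matrix, which has norm $o(1)$, and then [26] applies. So suppose there are no loops. Take a minimal nonempty vertex set $\mathcal S$ with at most two outgoing edges. Then $|\mathcal S|\ge2$, and every nonempty proper subset of $\mathcal S$ has at least four outgoing edges. A partition of $\mathcal S$ into $k\ge2$ parts is thus crossed by at least $2k-1$ edges. So $\mathcal S$ carries two edge-disjoint spanning trees and at least one more edge.

Bound each extra edge by $o(1)$, and apply Cauchy–Schwarz to the two trees. Since all rows have bounded Euclidean norm, the absolute sum over $\mathcal S$, with any one vertex fixed, is $o(1)$. If $\mathcal S$ is the whole vertex set, we are done. Otherwise, sum out $\mathcal S$ except for the endpoints of its outgoing edges. This leaves one edge or loop whose matrix has absolute row and column sums $o(1)$, and hence norm $o(1)$. Again [26] applies.

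In general, inclusion–exclusion removes the further inequalities, and identifying vertices preserves the three paths. It remains to bound $t(\mathsf G)-t(\mathsf G/uv)$, which we do by induction on the number of edges. Split each polynomial into a constant and a centered part. A constant edge can be contracted, and the term vanishes if this merges $u$ and $v$. A vertex of degree two is neither $u$ nor $v$, and can be summed out by multiplying its two polynomials. If neither reduction applies, the first case covers both $\mathsf G$ and $\mathsf G/uv$. ∎

A connected even graph with no such pair $u,v$ is a *cactus*: each edge lies on exactly one cycle.

### B. Trees

Fix a basis of the centered polynomials that is orthogonal in $L^2(\mu)$, allowing elements of norm zero. Fix the orthonormal Hermite basis in the input variables, and let $\xi(i)$ collect the $i$-th entries of the inputs.

A *tree* is a finite rooted tree with a basis polynomial $p_e$ on each edge and a Hermite polynomial $H_v$ at each vertex, subject to two rules:

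- At every vertex, $\deg H_v$ plus the number of children is odd.
- No non-root vertex has both exactly one child and $H_v=1$.

Its vector is

$$Z_T(i)=\sum_{\substack{\iota\text{ injective}\\ \iota(\mathrm{root})=i}}\ \prod_{e=uv}p_e(K)_{\iota(u)\iota(v)}\prod_vH_v(\xi(\iota(v))).$$

Call $T$ *planted* if its root has one child and $H_{\rm root}=1$. A planted tree has the form $p\cdot T$, obtained by attaching a new root, through an edge $p$, to a non-planted tree $T$. Every tree consists of a root polynomial and a multiset of planted *branches*.

For the planted trees $b$, take independent centered Gaussians $Z_b^\infty$ of variance $|\mathrm{Aut}\,b|\prod_e\mu(p_e^2)$. Let $\mathcal G_0$ be their closed span. Let $\xi$ be an independent standard Gaussian vector spanning $\mathcal G_{\rm in}$. For any tree, let $Z_T^\infty$ be $H_{\rm root}(\xi)$ times the Wick product of its branches.

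These variables are orthogonal and span a dense subspace of $\mathcal H$. The non-planted ones span $\mathcal U$. Moreover, $\|Z^\infty_{p\cdot T}\|^2=\mu(p^2)\|Z_T^\infty\|^2$. Thus the map

$$1\otimes Z_T^\infty\mapsto Z_T^\infty,\qquad p\otimes Z_T^\infty\mapsto Z_{p\cdot T}^\infty$$

identifies $L^2(\mu)\otimes\mathcal U$ with $\mathcal H$. Define the operator $K$ as multiplication by $\kappa$ on the first factor. This gives the algebraic assertions of part 2.

### C. Moments and part 1

We claim that

$$\frac1N\sum_i\mathbb E\prod_{l}Z_{T_l}(i)\to\mathbb E\prod_lZ_{T_l}^\infty .\tag{20}$$

Group the terms by which vertices receive equal indices. Each *block* contains at most one vertex of each tree, and the roots form one block. Each grouping contributes an injective graph sum, times the coefficient $\prod_{\rm blocks}\mathbb E\prod_{v\in\rm block}H_v$. By the parity rule, a nonzero coefficient forces an even quotient graph. By Lemma 2, only cacti contribute.

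Orient every tree edge towards its root. The outdegree of a non-root block is then its size. In a rooted cactus, each cycle has a top vertex, nearest the root. Every non-root block is a non-top vertex of exactly one cycle, its *parent cycle*. A simple path to the root must follow that cycle to its top. So all edges leaving a block lie on its parent cycle, and each cycle consists of two directed arcs from one block of size two to the top.

We next show:

(∗) If a non-root block is a single vertex $v$, then the coefficient is zero.

If some cycle had top $v$, both its arcs would belong to the tree of $v$. The block where they start would then contain two vertices of that tree, which is excluded. So $v$ has exactly one child. Hence $H_v\ne1$ and $\mathbb EH_v=0$, proving (∗).

In a contributing term, therefore, all cycles have length two, and the blocks pair up whole branches of different trees. Sum from the leaves inwards, using

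$$\sum_jp(K)_{ij}p'(K)_{ij}=\mu(pp')+o(1).$$

The corresponding absolute sums are bounded, and the finitely many indices excluded by injectivity contribute $o(1)$. By orthogonality, each pair of branches contributes the covariance of its two Gaussians. The total is Wick's formula for the right side of (20).

The method of moments now gives convergence in law of the inputs and the planted vectors to their Gaussian limits. By (20), every other $Z_T$ differs from the corresponding Wick polynomial in these vectors by $o(1)$ in $\|\cdot\|_N$. So all tree vectors converge jointly.

Say that $u$ realizes $U$ if $\|u-Z\|_N\to\|U-Z^\infty\|$ for every finite linear combination $Z$ of trees. By density and a diagonal argument, realizations exist, are linear, are unique up to $o(1)$, and converge jointly in law and in second moments. For $F$ as in part 1, continuous mapping and uniform integrability give

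$$\|F(u_1,\dots,u_k)-Z\|_N\to\|F(U_1,\dots,U_k)-Z^\infty\|.$$

This proves part 1.

### D. Part 2

By linearity and uniform polynomial approximation, it suffices to show that $\|p(K)Z_T-Z_{p\cdot T}\|_N\to0$ for a basis polynomial $p$ and a non-planted tree $T$. Let $o$ be the root of $T$. The difference is a sum over $v\in T$ of the terms in which the new root has the same index as $v$. For $v=o$ the term is $p(K)_{ii}Z_T(i)$, which is negligible.

For $v\ne o$, the term corresponds to $T$ with an added edge $o\to v$. Expand its second moment as in Section C, with the block of the two copies of $v$ as the root. Again only cacti contribute, and edges leaving a non-root block lie on its parent cycle. The argument for (∗) still applies, including at $o$, because $T$ is not planted.

The directed cycle $v\to\dots\to o\to v$ passes through the root, so it is the parent cycle of the block of $o$. Only one of its edges leaves that block, so the block is a single vertex. By (∗) the coefficient is zero.

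### E. Part 3

By approximation, it suffices to treat non-planted trees $T,T'$. Let $C_{ij}=\mathbb EZ_T(i)Z_{T'}(j)$ and $\gamma=\langle Z_T^\infty,Z_{T'}^\infty\rangle$. We show that $\|C-\gamma I\|_F^2=o(N)$, which implies part 3 by Cauchy–Schwarz.

By (20), $N^{-1}\sum_iC_{ii}\to\gamma$. Applying (20) with a second, independent copy of the inputs gives $N^{-1}\sum_iC_{ii}^2\to\gamma^2$. This settles the diagonal.

For $i\ne j$, expand $C_{ij}$ over quotients $\mathsf G$ of $T\sqcup T'$ whose roots lie in distinct blocks $r,r'$. If the coefficient is nonzero, then $r$ and $r'$ are the only vertices of odd degree. So $\mathsf G$ is connected, and adding an edge $rr'$ gives an even graph $\mathsf G^+$.

Suppose that $\mathsf G^+$ is a cactus. Then $r$ and $r'$ are joined in $\mathsf G$ by a path of bridges. Since $T'$ is connected, either the first edge of this path belongs to $T$ or the last belongs to $T'$. By symmetry, assume the former. The side of this bridge containing $r$ misses $T'$, so it is a subtree of $T$. Every edge on that side must lie on a cycle within it, so it has no edges. The root of $T$ is thus alone in its block and has one child. As $T$ is not planted, the coefficient is zero.

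For every remaining $\mathsf G$, two vertices of $\mathsf G^+$ are joined by three edge-disjoint paths. The sum over $i\ne j$ of the square of its term is a restricted graph sum, for two copies of $\mathsf G$ glued at $r$ and at $r'$. This graph is even, and a path in the second copy can replace the added edge. By Lemma 2 the sum is $o(N)$. This completes the proof of Lemma 1. ∎
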